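# Consistent Subspace Approximation in Every $\ell_p$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a low-dimensional subspace to a growing data set is a basic way of learning features, and every change of the subspace has a cost for the models built on it. This cost, called recourse, has so far been studied for the least squares loss. In this work, we determine its dependence on the target dimension $k$ for every $\ell_p$ loss. We show that a randomized online algorithm can maintain a $(1+\varepsilon)$-approximate subspace with recourse linear in $k$, up to factors polynomial in $1/\varepsilon$ and in the logarithms of the length and dynamic range of the stream. This holds for all $1\le p\le\infty$ and for the worst-group loss. In contrast, the optimal deterministic rate is $k^{\max(1,p/2)}$, and it is exponential for $p=\infty$. Over all monotone norms of the residuals, the optimal randomized rate is $k^2$.

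*Keywords:* Consistency, Recourse, Subspace approximation, Robust PCA, Fair dimensionality reduction, Online algorithms

## 1. Introduction

Many learning pipelines begin by projecting data onto a subspace of small dimension $k$. The right subspace depends on how the distances from the data to it are aggregated. Their $\ell_2$ norm gives principal component analysis (PCA). Their $\ell_1$ norm gives a variant that is less sensitive to outliers [7]. Their maximum is the objective of reduced basis methods [2], and the worst error over groups of points arises in fair dimensionality reduction [14]. When data arrive over time, the subspace must be revised, and each revision may force downstream models to be retrained. One therefore wants subspaces that are accurate at all times and change little in total.

This requirement was formalized for clustering by Lattanzi and Vassilvitskii [12]. For that problem, a number of center changes nearly linear in the number of centers is now known to suffice [3, 9]. Woodruff and Zhou [19] introduced the corresponding problem for subspaces, measuring change by the squared Frobenius distance between orthogonal projections. For the least squares loss, they give recourse nearly linear in $k$ on well-conditioned streams. Their analysis rests on the singular value decomposition and leaves the other losses open.

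For $p\neq2$, the best approach we know of in the literature is to maintain an online coreset [18] and solve the problem again whenever the coreset changes. This gives recourse about $k^2$ for $p<2$ and $k^{1+p/2}$ for $p>2$. For $p=\infty$ it gives no bound polynomial in $k$.

### 1.1 Contribution and Organization

In this paper, we settle the dependence on $k$ for all of these losses. The table suppresses factors polynomial in $1/\varepsilon$ and in the logarithms of the length and dynamic range of the stream. Every power of $k$ in the last two columns is optimal.

| Loss | From coresets [18] | Deterministic, this paper | Randomized, this paper |
|---|---|---|---|
| $\ell_p$, $1\le p<2$ | $k^2$ | $k$ | $k$ |
| $\ell_p$, $2<p<\infty$ | $k^{1+p/2}$ | $k^{p/2}$ | $k$ |
| $\ell_\infty$, worst group | – | $e^{\Omega(k)}$ | $k$ |
| worst monotone norm | – | $e^{\Omega(k)}$ | $k^2$ |

In Section 2, we define the problem and relate our techniques to earlier ones. In Section 3, we state and prove the upper bounds, Theorems 3.1 and 3.2. They require no spectral gap and do not depend on the ambient dimension. Section 4 contains the lower bounds. Two lemmas on random subspaces are proved in Appendix A.

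## 2. Consistent Subspace Approximation

### 2.1 Preliminaries and Notation

Points $a_1,\dots,a_n\in\mathbb R^d$ arrive one at a time, and $1\le k<\min(n,d)$. For a linear subspace $V$, we write $P_V$ for its orthogonal projection and $Q_V=I-P_V$. For $W\succeq0$, we write $\|a\|_W=(a^\top Wa)^{1/2}$.

Let $N$ be a *monotone* norm on $\mathbb R^n$, meaning that $N(x)\le N(y)$ whenever $|x_i|\le|y_i|$ for all $i$. We set
$$f_t(W)=N\big(\|a_1\|_W,\dots,\|a_t\|_W,0,\dots,0\big).$$
This quantity is nondecreasing in $t$ and in $W$. It satisfies $f_t(W+W')\le f_t(W)+f_t(W')$ and $f_t(cW)=\sqrt c\,f_t(W)$.

The *loss* of a subspace is $f_t(V):=f_t(Q_V)$. Let $\operatorname{opt}_t(j)$ be the least loss of a subspace of dimension $j$, with $\operatorname{opt}_t(j)=\infty$ for $j<0$.

We use Pinsker's inequality and the following two facts.

**Fact 2.1** ([5, 16]). There is $c>0$ such that, for $0<\varepsilon\le1$, each of the following fails with probability at most $2e^{-c\varepsilon^2m}$.

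1. A $\chi^2_m$ variable lies between $(1-\varepsilon)m$ and $(1+\varepsilon)m$.
2. For a fixed $x$ in a Euclidean space $E$ and a uniformly random $m$-dimensional subspace $H\subseteq E$, we have $\|P_Hx\|^2\le(1+\varepsilon)\frac{m}{\dim E}\|x\|^2$.

**Fact 2.2** (Csiszár [4]). Suppose $\nu^*$ minimizes $\mathrm{KL}(\cdot\|\Gamma)$ over a convex set of probability measures, and the minimum is finite. Then every $\nu$ in the set satisfies $\mathrm{KL}(\nu\|\Gamma)\ge \mathrm{KL}(\nu\|\nu^*)+\mathrm{KL}(\nu^*\|\Gamma)$.

### 2.2 Definitions & Properties

**Definition 2.3.** An online algorithm outputs a $k$-dimensional subspace $V_t$ after seeing $a_1,\dots,a_t$. It is *$\alpha$-accurate* if, with probability one, $f_t(V_t)\le\alpha\operatorname{opt}_t(k)$ for all $t$. Following [19], its *recourse* is
$$\sum_{t=2}^n\|P_{V_t}-P_{V_{t-1}}\|_F^2 .$$

The stream is fixed before the algorithm draws its random bits. We assume that it is scaled so that every nonzero value of $\operatorname{opt}_t(k)$ is at least $1$, and that $f_n(I)\le\kappa$. We call $\kappa\ge1$ the *dynamic range*. The algorithm is given $n$ and $\kappa$, and we write
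$$L=\log(n\kappa/\varepsilon).$$

**Definition 2.4.** The norm $N$ is *2-convex* if $x\mapsto N(\sqrt{x_1},\dots,\sqrt{x_n})^2$ is convex on $[0,\infty)^n$. In that case, the sublevel sets of $W\mapsto f_t(W)$ are convex.

**Example 2.5.** The $\ell_p$ norm is 2-convex for $2\le p\le\infty$. So is the worst-group loss $\max_g c_g(\sum_{i\in g}x_i^2)^{1/2}$, for any groups covering the points and any weights $c_g>0$. At time $t$, our algorithms use only the restriction of $N$ to the first $t$ coordinates, so group labels may arrive with the points.

It is convenient to work with subspaces of dimension at most $k$, and to charge a move from $U$ to $U'$ by
$$\rho(U,U')=\|Q_UP_{U'}\|_F^2=\dim U'-\operatorname{tr}(P_UP_{U'}).$$
Note that $\rho(U,U')\le\dim U'-\dim(U\cap U')$, and that
$$\|P_U-P_{U'}\|_F^2=\rho(U,U')+\rho(U',U)=2\rho(U,U')+\dim U-\dim U'.\tag{1}$$

**Proposition 2.6** (Padding). Given subspaces $U_t$ of dimension at most $k$, one can choose $k$-dimensional subspaces $V_t\supseteq U_t$ online so that $\|P_{V_t}-P_{V_{t-1}}\|_F^2\le2\rho(U_{t-1},U_t)$.

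*Proof.* The space $V_{t-1}\cap U_t^\perp$ contains a subspace $Z$ of dimension $k-\dim U_t$. Put $V_t=U_t\oplus Z$. Then $\rho(V_{t-1},V_t)=\rho(V_{t-1},U_t)\le\rho(U_{t-1},U_t)$, and (1) applies. ∎

### 2.3 Connections to other methods

*Least squares.* For $p=2$, [19] gives recourse $O(k\varepsilon^{-2}\log^3n)$ on streams with polynomial online condition number, and $k^{3/2}\varepsilon^{-2}$ times logarithmic factors on bounded integer streams. We claim no improvement for $p=2$.

*Coresets.* The online coresets of [18] have about $k^{\max(1,p/2)}$ points. A summary that preserves the loss of all subspaces cannot avoid the exponent $p/2$ (see [13]). For $p>2$, our randomized algorithm changes its answer far less often than such a coreset changes. Our deterministic algorithm uses a ridge version of the online Lewis weights of [17].

*Consistent clustering.* The algorithms in [3, 9] use a dichotomy: either many centers can be dropped cheaply, or all good solutions are similar. Proposition 3.4 is a version of this idea for subspaces.

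*Relaxation and resampling.* The semidefinite relaxation in Section 3.3 appears in [6, 15], and rounding with extra dimensions appears in [14]. Our dyadic bookkeeping follows [1]. Keeping a random feasible solution until it fails is the principle of the marking algorithm [8], and randomized proper online learners are studied in [11]. Our addition is the choice of distribution, which is defined through Gaussian sketches of the candidate solutions.

## 3. Stability of Near-Optimal Subspaces

We now state the main results. Throughout, $0<\varepsilon\le1/2$.

**Theorem 3.1.**

(a) Let $N$ be an $\ell_p$ norm with $1\le p\le\infty$, or any 2-convex monotone norm. There is a $(1+\varepsilon)$-accurate randomized algorithm with expected recourse $O\big(k(L/\varepsilon)^8\big)$.

(b) Let $N$ be any monotone norm. There is a $(1+\varepsilon)$-accurate randomized algorithm that changes its subspace $O(kL^4/\varepsilon^3)$ times in expectation. In particular, its expected recourse is $O(k^2L^4/\varepsilon^3)$.

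The implied constants are absolute.

**Theorem 3.2.** For the $\ell_p$ norm with $1\le p<\infty$, there is a $(1+\varepsilon)$-accurate deterministic algorithm with recourse $O_p\big((kL)^{\max(1,p/2)}L^5/\varepsilon^3\big)$. The constant is absolute for $p\le2$.

**Remark 3.3.** These theorems bound recourse, and the algorithms do not run in polynomial time. For $2<p<\infty$, even the static problem is NP-hard to approximate within some constant factor [10]. We have not optimized the exponents of $L$ and $1/\varepsilon$.

The proof divides the stream into phases. In each phase there is a number $r$ such that $r$ dimensions can be spared, and all good subspaces lie within squared distance about $r+1$ of each other. When $r$ is small, it suffices to change the subspace about $k$ times (Section 3.2). When $r$ is large, we use the spare dimensions for cheap repairs, and start afresh only about $k/r$ times (Section 3.3). Section 3.4 treats both cases deterministically for $\ell_p$.

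Below, we assume that $\varepsilon$ is smaller than a suitable constant and prove accuracy $1+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorems. In Section 3.4, these constants may depend on $p$ when $p>2$.

### 3.1 Phases

Put $J=\lceil\log_2(k+2)\rceil=O(L)$ and $\delta=\varepsilon/J$. At a time $t$ with $\operatorname{opt}_t(k)>0$, let $\lambda_t\geq 1$ be the least integer power of $1+\varepsilon$ that is at least $\operatorname{opt}_t(k)$. Let $j_t$ be the largest $j\in\{0,\dots,J\}$ with
$$\operatorname{opt}_t(k-2^j+1)\le(1+j\delta)\lambda_t .$$
The value $j=0$ always qualifies, and $j=J$ never does.

A *phase* is a maximal interval on which $(\lambda_t,j_t)$ takes a constant value $(\lambda,j)$. The level $\lambda_t$ is nondecreasing, and $j_t$ is nonincreasing while $\lambda_t$ is constant. Hence there are $O(L^2/\varepsilon)$ phases. They depend only on the stream and can be recognized online.

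Fix a phase, let $\sigma$ be its first time, and call $r=2^j-1\le k$ its *slack*. During the phase, the sets
$$F_t=\{V:\ \dim V=k-r,\ f_t(V)\le(1+\varepsilon)\lambda\}$$
are compact, nonempty and decreasing in $t$.

**Proposition 3.4** (Diameter). Any two subspaces $U,U'$ of dimension at most $k$ with $f_\sigma(U),f_\sigma(U')\le2\lambda$ satisfy
$$\|P_U-P_{U'}\|_F^2\le D,\qquad\text{where } D=O\big((r+L)L^2/\varepsilon^2\big).$$

*Proof.* Choose $V$ of dimension $k-r$ with $f_\sigma(V)\le(1+j\delta)\lambda$. We use Lemma A.1 with $h=r+1$ and $\zeta=\delta/4$. If $\rho(U,V)\ge C(h+\log n)/\zeta^2$, the lemma gives a subspace of dimension $k-2r-1=k-2^{j+1}+1$ with loss at most $(1+(j+1)\delta)\lambda$. This contradicts the maximality of $j$.

Hence $\rho(U,V)=O((r+L)/\delta^2)$, and (1) gives $\|P_U-P_V\|_F^2\le2\rho(U,V)+r$. The same holds for $U'$, and the triangle inequality finishes the proof. ∎

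We say that an algorithm *solves the phase* if it outputs subspaces $U_t$ of dimension at most $k$ with $f_t(U_t)\le(1+O(\varepsilon))\lambda\le 2\lambda$. Its *cost* is the sum of $\rho(U_{t-1},U_t)$ over consecutive times in the phase. Since $f_\sigma\le f_t$, each step costs at most $D$.

Finally, put $\eta=(\varepsilon/\kappa)^2$ and $W_V=Q_V+\eta P_V$. For $\dim V\le k$, we have
$$f_t(V)\le f_t(W_V)\le f_t(V)+\varepsilon\lambda,\qquad -\log\det W_V\le k\log(1/\eta)=O(kL).\tag{2}$$

### 3.2 Few changes via Gaussian sketches

A few Gaussian samples with covariance $W_V$ reveal the loss of $V$ on any fixed data set, although they carry only about $k$ nats of information each, up to logarithms. We draw $V$ so that these samples are as close as possible to pure noise. New data can then invalidate a typical draw only by increasing a bounded relative entropy.

**Proposition 3.5.** For every monotone norm, a phase can be solved with $O(kL^2/\varepsilon^2)$ changes of subspace in expectation.

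*Proof.* Let $\mathcal N\subseteq F_\sigma$ be a finite $(\varepsilon/\kappa)$-net of $F_\sigma$ for the operator norm distance between projections. Since $|f_t(V)-f_t(V')|\le\kappa\|P_V-P_{V'}\|$, the decreasing sets
$$\mathcal N_t=\{V\in\mathcal N: f_t(V)\le(1+2\varepsilon)\lambda\}$$
are nonempty throughout the phase.

Let $\Gamma_V$ be the law of $m$ independent centered Gaussian vectors $z_1,\dots,z_m$ with covariance $W_V$. Let $\Gamma$ be the same law with covariance $I$, and put $\widehat W=\frac1m\sum_l z_lz_l^\top$. Under $\Gamma_V$, the variable $\|a_i\|_{\widehat W}^2$ is distributed as $\|a_i\|_{W_V}^2\chi^2_m/m$. By Fact 2.1, a union bound over $i$ and the monotonicity of $N$, we can choose $m=O(L/\varepsilon^2)$ so that, for all $V$ and $t$,
$$\Gamma_V\Big[(1-\varepsilon)f_t(W_V)\le f_t(\widehat W)\le(1+\varepsilon)f_t(W_V)\Big]\ge0.9.\tag{3}$$

Let $\pi_t$ be a distribution on $\mathcal N_t$ whose mixture $\nu_t=\sum_V\pi_t(V)\Gamma_V$ minimizes $\mathrm{KL}(\nu_t\|\Gamma)$. Ties are broken by a fixed rule, and $\Phi_t$ denotes the minimum. By (2),
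$$\mathrm{KL}(\Gamma_V\|\Gamma)=\tfrac m2\big(\operatorname{tr}W_V-d-\log\det W_V\big)=O(mkL),$$
so $0\le\Phi_t=O(mkL)$. The sets of mixtures are convex and decreasing. Thus, for $s\le t$, Fact 2.2 gives
$$\mathrm{KL}(\nu_t\|\nu_s)\le\Phi_t-\Phi_s.\tag{4}$$

The algorithm draws $V\sim\pi_\sigma$ at time $\sigma$. At any time $t$ with $f_t(V)>(1+7\varepsilon)\lambda$, it replaces $V$ by a fresh draw from $\pi_t$. This solves the phase.

To count the draws, split the phase into blocks on which $\lfloor8\Phi_t\rfloor$ is constant. There are $O(mkL)$ blocks, and they depend only on the stream. Consider a draw at time $s$, in a block whose last time is $t$. Let $E$ be the event $f_t(\widehat W)>(1+5\varepsilon)\lambda$.

By (2) and (3), we have $\Gamma_V(E)\le0.1$ for $V\in\mathcal N_t$, so $\nu_t(E)\le0.1$. By (4) and Pinsker's inequality, $\nu_s(E)\le0.1+0.25$. On the other hand, $\Gamma_V(E)\ge0.9$ whenever $f_t(V)>(1+7\varepsilon)\lambda$. Therefore
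$$\pi_s\big[f_t(V)>(1+7\varepsilon)\lambda\big]\le0.35/0.9<1/2 .$$
Losses are nondecreasing in time. So, whatever happened before, the draw survives to the end of its block with probability at least $1/2$. Each block thus contains at most two draws in expectation. ∎

### 3.3 Using the spare dimensions

Let $r_*=O(L^2/\varepsilon^3)$ be the integer from Lemma A.2.

**Proposition 3.6.** If $N$ is 2-convex, a phase with $r\ge r_*$ can be solved with expected cost $O(kL^5/\varepsilon^4)$.

*Proof.* Consider the compact convex sets
$$\mathcal K_t=\{W:\ \eta I\preceq W\preceq I,\ \operatorname{tr}(I-W)\le k-r,\ f_t(W)\le(1+2\varepsilon)\lambda\}.$$
They decrease with $t$, and $\mathcal K_t$ contains $W_V$ for every $V\in F_t$. Let $W_t$ maximize the determinant over $\mathcal K_t$, and put $\Phi_t=-\log\det W_t$. Then $\Phi_t$ is nondecreasing, and by (2) it lies between $0$ and $\Phi_{\max}=k\log(1/\eta)$.

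*Comparing two times.* Let $s\le t$. Choose a basis $(u_i)$ that is orthonormal for $W_s$ and orthogonal for $W_t$, and put $\mu_i=\|u_i\|_{W_t}^2$. Since $W_t\in\mathcal K_s$, first-order optimality gives $\operatorname{tr}\big(W_s^{-1}(W_t-W_s)\big)\le0$. Hence
$$\sum_i(\mu_i-1-\log\mu_i)\le\Phi_t-\Phi_s .$$
All terms are nonnegative, and those with $\mu_i<e^{-\delta}$ are at least $\xi:=\delta^2/3$. Let $S_{s,t}$ be the span of the corresponding $u_i$. Deleting the coordinates of a vector $a$ along these $u_i$ shows that
$$\dim S_{s,t}\le\frac{\Phi_t-\Phi_s}{\xi},\qquad\min_{x\in S_{s,t}}\|a-x\|_{W_s}^2\le e^{\delta}\|a\|_{W_t}^2.\tag{5}$$

*Dyadic repairs.* Let $q$ be the largest integer with $2^{q+2}\le r$. For $0\le l\le q$, let $t_l=t_l(t)$ be the first time in the phase with
$$\lfloor\Phi_{t_l}/(2^l\xi)\rfloor=\lfloor\Phi_t/(2^l\xi)\rfloor .$$
Then $t\ge t_0\ge\dots\ge t_q$. By (5), we have $S_{t_0,t}=\{0\}$ and $\dim S_{t_l,t_{l-1}}<2^l$. So the space
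$$S_t=\sum_{l=1}^qS_{t_l,t_{l-1}}$$
has dimension at most $r/2$.

Apply (5) successively to the pairs $(t_0,t),(t_1,t_0),\dots,(t_q,t_{q-1})$, and note that $(q+1)\delta\le\varepsilon$. For each $i\le t$, this produces a vector
$$b_{i,t}\in a_i+S_t\quad\text{with}\quad\|b_{i,t}\|_{W_{t_q}}\le e^{\varepsilon/2}\|a_i\|_{W_t}.$$
There are at most $n^2$ such vectors, and they depend only on the stream.

*The algorithm.* Split the phase into blocks on which $t_q$ is constant. At the start of each block, draw $V$ by applying Lemma A.2 to $W_{t_q}$. At time $t$, redraw $V$ independently for as long as $f_t(V+S_t)>(1+7\varepsilon)\lambda$, and then output $U_t=V+S_t$. We have $\dim U_t\le(k-r)+r_*/2+r/2\le k$.

With probability at least $1/2$, a draw satisfies $\|Q_Vb_{i,t}\|\le(1+\varepsilon)\|b_{i,t}\|_{W_{t_q}}$ for all $t$ in the block and all $i\le t$. Since $\|Q_{V+S_t}a_i\|\le\|Q_Vb_{i,t}\|$, such a draw has
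$$f_t(V+S_t)\le(1+\varepsilon)e^{\varepsilon/2}f_t(W_t)\le(1+7\varepsilon)\lambda$$
throughout the block. Hence the phase is solved, with at most two draws per block in expectation.

*The cost.* Since $2^q>r/8$, there are at most $1+8\Phi_{\max}/(r\xi)$ blocks. A step with a draw costs at most $D=O(rL^2/\varepsilon^2)$.

Any other step costs at most the total dimension of those summands of $S_t$ that have changed. The $l$-th summand has dimension less than $2^l$. It changes only when $t_{l-1}$ does, which happens at most $\Phi_{\max}/(2^{l-1}\xi)$ times. These steps therefore cost at most $2q\Phi_{\max}/\xi$ in total. As $\Phi_{\max}/\xi=O(kL^3/\varepsilon^2)$, the bound follows. ∎

### 3.4 A deterministic algorithm for $\ell_p$

For $p<2$, the sets $\mathcal K_t$ need not be convex. We use instead that the $p$-th power of the loss is additive over the points.

**Proposition 3.7.** For the $\ell_p$ norm with $1\le p<\infty$, every phase can be solved deterministically with cost $O_p\big((kL)^{\max(1,p/2)}L^3/\varepsilon^2\big)$.

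*Proof.* Every $V\in F_t$ has $f_\sigma(V)\ge\operatorname{opt}_\sigma(k)\ge\lambda/(1+\varepsilon)$. Hence
$$\sum_{\sigma<i\le t}\|Q_Va_i\|^p\le\beta:=\big((1+\varepsilon)^p-(1+\varepsilon)^{-p}\big)\lambda^p,\tag{6}$$
where $\varepsilon\le\beta=O_p(\varepsilon\lambda^p)$. Put $\omega=(r+1)/4$. For a parameter $0<\theta\le\omega$ chosen below, let $x_i=(\theta/\beta)^{1/p}a_i$. We ignore zero points. Starting from $B_\sigma=I$, define
$$u_t=x_t^\top B_{t-1}^{-1}x_t,\qquad w_t=\min(1,u_t^{p/2}),\qquad B_t=B_{t-1}+w_t^{1-2/p}x_tx_t^\top .$$
Let $\Phi_t=\log\det B_t$. Let $\Psi_t(U)\ge0$ be the log-determinant of the compression of $B_t$ to $U^\perp$.

*Increments.* The matrix determinant lemma gives
$$\Phi_t-\Phi_{t-1}=\log(1+w_t^{1-2/p}u_t)\ge\log(1+w_t)\ge w_t/2,\tag{7}$$
$$\Psi_t(U)-\Psi_{t-1}(U)=\log(1+w_t^{1-2/p}g)\le\Phi_t-\Phi_{t-1},\tag{8}$$
where
$$g=\max_{0\ne y\in U^\perp}\frac{\langle x_t,y\rangle^2}{y^\top B_{t-1}y}\le\min\big(u_t,\|Q_Ux_t\|^2\big).$$

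*The size of $B_t$.* We have $\|x_i\|\le\bar\kappa:=\kappa(k+1)/\varepsilon$. If $p\ge2$, then $\|B_t\|\le1+n\bar\kappa^2$. If $p<2$, the bound $u_i\ge\|x_i\|^2/\|B_t\|$ for $i\le t$ gives
$$\|B_t\|\le1+n\bar\kappa^2+n\bar\kappa^p\|B_t\|^{1-p/2},$$
so $\|B_t\|^{p/2}\le3n\bar\kappa^2$. In both cases, there is $K=O(kL)$, independent of $\theta$, with $K\ge k+1$ and $k\log\|B_t\|\le K$. Fischer's determinant inequality then yields $\Phi_t\le\Psi_t(V)+K$ for $V\in F_t$.

*The choice of $\theta$.* Take $\theta=\omega/2$ if $p\le2$, and $\theta=\omega^{p/2}(4K)^{1-p/2}$ if $p>2$. We claim that
$$\Phi_t\le2K\qquad\text{and}\qquad\Psi_t(V)\le\omega\quad\text{for all }V\in F_t.\tag{9}$$

Suppose $p\le2$. If $u_t\le1$, then $w_t^{1-2/p}g=u_t^{p/2-1}g\le g^{p/2}$. If $u_t>1$, then $w_t=1$ and $\log(1+g)\le2g^{p/2}$. So the increment in (8) is at most $2\|Q_Ux_t\|^p$. By (6), $\Psi_t(V)\le2\theta=\omega$, which proves (9).

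Suppose $p>2$. By (6), (7), (8) and Hölder's inequality,
$$\Psi_t(V)\le\sum_{\sigma<i\le t}w_i^{1-2/p}\|Q_Vx_i\|^2\le(2\Phi_t)^{1-2/p}\theta^{2/p}=\omega\Big(\frac{\Phi_t}{2K}\Big)^{1-2/p}.$$
If $\Phi_t>2K$, this would give $\Phi_t\le K+\omega\Phi_t/(2K)<\Phi_t$. So (9) holds again.

*The algorithm.* Split the phase into blocks on which $\lfloor\Phi_t/\theta\rfloor$ is constant. At the first time $s$ of a block, set $U$ to a member $V$ of $F_s$. At each time $t$ of the block, while the compression of $B_t$ to $U^\perp$ has an eigenvalue above $e$, add a corresponding eigenvector to $U$. Then output $U_t=U$.

Each addition lowers $\Psi_t(U)$ by more than $1$. By (8) and (9), a block has at most $\omega+\theta\le(r+1)/2$ additions, and hence at most $r$. So $\dim U_t\le k$.

For $s<i\le t$, put $y=Q_{U_i}x_i$. By the Cauchy–Schwarz inequality,
$$\|y\|^4=\langle x_i,y\rangle^2\le(x_i^\top B_i^{-1}x_i)(y^\top B_iy)\le\min(1,u_i)\cdot e\|y\|^2 .$$
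Here we used that $B_i\succeq B_{i-1}$, and that $B_i\succeq x_ix_i^\top$ when $u_i>1$. Since $U_i\subseteq U_t$, we get $\|Q_{U_t}x_i\|^p\le e^{p/2}w_i$. By (7), these terms sum to at most $2e^{p/2}\theta$. Undoing the scaling,
$$f_t(U_t)^p\le f_s(V)^p+2e^{p/2}\beta\le(1+O_p(\varepsilon))\lambda^p ,$$
so the phase is solved.

There are at most $1+2K/\theta=O_p\big((K/\omega)^{\max(1,p/2)}\big)$ blocks. Each costs at most $D+r=O(\omega L^3/\varepsilon^2)$. Since $\omega\ge1/4$, the bound follows. ∎

We can now assemble the phases.

*Proof of Theorems 3.1 and 3.2.* While $\operatorname{opt}_t(k)=0$, let $U_t$ be the span of the points so far. This takes at most $k$ changes, of total cost at most $k$. Afterwards, solve each of the $O(L^2/\varepsilon)$ phases, paying at most $k$ to enter it. Pad the subspaces by Proposition 2.6, which adds no changes and does not increase the loss. Since $\lambda_t\le(1+\varepsilon)\operatorname{opt}_t(k)$, the result is $(1+O(\varepsilon))$-accurate.

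Proposition 3.7 gives Theorem 3.2, and with it Theorem 3.1(a) for $p\le2$. Proposition 3.5 gives Theorem 3.1(b).

Now let $N$ be 2-convex. If $r\ge r_*$, we use Proposition 3.6. If $r<r_*$, we use Proposition 3.5, and each change costs at most $D=O(L^4/\varepsilon^5)$. In both cases the phase has expected cost $O(kL^6/\varepsilon^7)$. Summing over the phases completes the proof. ∎

## 4. Lower Bounds

Recourse $\Omega(k)$ is unavoidable for every norm. Indeed, let $a_1,\dots,a_k$ be independent uniform unit vectors in $\mathbb R^{2k}$. The optimum is zero, so $a_t\in V_t$. Step $t$ therefore has expected recourse at least $2\,\mathbb E\|Q_{V_{t-1}}a_t\|^2=1$. We now show that the two larger powers of $k$ in Section 3 are also necessary.

### 4.1 Deterministic algorithms

**Theorem 4.1.** Let $\alpha\ge1$ and $2<p\le\infty$. Let $T$ be a positive integer with
$$T\le\Big(\frac{k}{16\alpha^2p}\Big)^{p/2}\ \text{ if }p<\infty,\qquad T<\tfrac12e^{k/(8\alpha^2)}\ \text{ if }p=\infty .$$
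Every deterministic $\alpha$-accurate algorithm for the $\ell_p$ loss has recourse at least $T$ on some stream with $n=k+1+T$ and $\kappa=4\alpha n^{3/2}$.

*Proof.* Let $d=k+1$, and let $v_t$ be a unit normal of $V_t$. The stream starts with $e_1,\dots,e_d$ and continues with $a_t=4\alpha v_{t-1}$. Multiplying it by $\sqrt d$ gives the required normalization; we compute without this factor.

Let $v$ be a uniform unit vector. The residuals of the first $d$ points from $v^\perp$ have norm $\|v\|_p\le1$. For any fixed unit vector $u$, we have the standard bounds
$$\mathbb E|\langle u,v\rangle|^p\le(p/d)^{p/2},\qquad\Pr\big[|\langle u,v\rangle|>1/(2\alpha)\big]\le2e^{-d/(8\alpha^2)}.$$
Using the first for $p<\infty$ and the second for $p=\infty$, we obtain $\operatorname{opt}_n(k)\le2$.

Accuracy now forces $4\alpha|\langle v_{t-1},v_t\rangle|\le2\alpha$ for $t>d$. Each of these $T$ steps has recourse $2-2\langle v_{t-1},v_t\rangle^2\ge3/2$. ∎

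The case $p=\infty$ also covers the worst-group loss, by taking groups of size one.

### 4.2 General monotone norms

**Theorem 4.2.** For every $k\ge50$, there is a monotone norm with $n=O(k^2)$ for which every $1.01$-accurate randomized algorithm has expected recourse $\Omega(k^2)$ on some stream with $\kappa=O(\sqrt k)$.

*Proof.* Let $M=\lfloor k/50\rfloor$. By Hoeffding's inequality, a random $k$-subset of $[2k]$ meets a fixed one in more than $0.6k$ elements with probability at most $e^{-k/50}$. A greedy choice therefore gives a family $\mathcal C$ of $2^M$ such subsets with pairwise intersections at most $0.6k$. Label them by $\{0,1\}^M$, and let $\mathcal C_{j,b}$ consist of those whose $j$-th bit is $b$. For $A\in\mathcal C$, put $E_A=\operatorname{span}\{e_i:i\in[2k]\setminus A\}$.

For $\mathcal A\subseteq\mathcal C$, let $N_{\mathcal A}$ be the monotone norm on $\mathbb R^{2k}$ whose unit ball is the convex hull of the boxes $\{z:|z|\le\mathbf 1_A\}$, $A\in\mathcal A$, and the Euclidean ball of radius $\sqrt k/2$. For $x\in\mathbb R^{2k}$ and $y_{j,b}\in\mathbb R^{100k}$, define
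$$N(x,y)=\max\Big\{2N_{\mathcal C}(x),\ \max_{j,b}\Big(N_{\mathcal C_{j,b}}(x)+\frac{\|y_{j,b}\|_2}{\sqrt{100k}}\Big)\Big\}.$$

Choose independent uniform bits $b_1,\dots,b_M$. The stream starts with $e_1,\dots,e_{2k}$, in the positions of $x$. Stage $j$ then fills the positions of $y_{j,0}$ and $y_{j,1}$. Those of $y_{j,b_j}$ receive $e_{2k+1},\dots,e_{102k}$, and the others receive zeros. Multiplying the stream by $\sqrt k$ gives the required normalization; we again omit this factor. If $A$ has label $(b_1,\dots,b_M)$, then $E_A$ has loss at most $2$ at all times.

Let $V$ have dimension $k$, and put $x_i=\|Q_Ve_i\|$ for $i\le 2k$, so that $\|x\|_2^2\ge k$. We claim that
$$N_{\mathcal A}(x)\le1.03\quad\Longrightarrow\quad\|P_V-P_{E_A}\|_F\le0.22\sqrt k\ \text{ for some }A\in\mathcal A.\tag{10}$$
To see this, write $x/1.03$ as a convex combination of one point of the ball and one point of each box, and let $\pi_A$ be the weights of the boxes. Among these points, all inner products are at most $0.6k$, except that a box point may have squared norm up to $k$. Hence
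$$1.03^{-2}\le0.6+0.4\sum_A\pi_A^2,$$
and some $\pi_A$ is at least $0.85$. The restriction of $x$ to the complement of this $A$ has norm at most $1.03\cdot0.15\sqrt k$. Its squared norm is $\rho(V,E_A)$, so (10) follows from (1).

Distinct spaces $E_A$ are at Frobenius distance at least $\sqrt{0.8k}$. From time $2k$ onward, accuracy and (10) with $\mathcal A=\mathcal C$ therefore associate a unique set $A_t$ with $V_t$. A step with $A_t\ne A_{t-1}$ has recourse at least $(\sqrt{0.8}-0.44)^2k\ge k/5$.

At the end of stage $j$, we have $\|y_{j,b_j}\|_2^2\ge99k$, so $N_{\mathcal C_{j,b_j}}(x)\le2.02-0.99=1.03$. By (10), the $j$-th bit of $A_t$ is then $b_j$. This bit is independent of everything before the stage, so $A_t$ changes during the stage with probability at least $1/2$. The expected recourse is at least $Mk/10$, and some fixed choice of the bits attains this bound. ∎

## 5. Conclusion and Future Work

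We have shown that a near-optimal subspace can be maintained with recourse nearly linear in its dimension, for every $\ell_p$ loss and every 2-convex loss. For $p>2$, this requires randomization. For general monotone norms, the number of changes can still be nearly linear in $k$, but their total size must be quadratic in the worst case.

Several questions remain. We do not know the optimal dependence on $\varepsilon$. We also do not know whether the dependence on $\log\kappa$ can be removed for bounded integer streams, whose optimum can be exponentially small in $k$. It would be useful to obtain similar recourse from a polynomial number of calls to an offline approximation algorithm. Finally, the norm in Theorem 4.2 is not symmetric, and the optimal rate for symmetric norms is open.

## Appendix A. Random Subspace Lemmas

The first lemma shows that if two good subspaces are far apart, then many directions can be removed at little cost.

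**Lemma A.1.** There is an absolute constant $C$ with the following property. Let $h\ge1$ be an integer, let $0<\zeta\le1$, and suppose $\rho(U,V)\ge C(h+\log n)/\zeta^2$. Then, for each $t$, there is a subspace $V'\subseteq V$ of dimension $\dim V-h$ with
$$f_t(V')\le f_t(V)+\zeta\big(f_t(U)+f_t(V)\big).$$

*Proof.* Put $S=P_VQ_UP_V$ and $R=\operatorname{tr}S=\rho(U,V)$. Then $0\preceq S\preceq P_V$, and every vector $a$ satisfies
$$\|a\|_S=\|Q_U(a-Q_Va)\|\le\|Q_Ua\|+\|Q_Va\|.$$
Hence $f_t(S)\le f_t(U)+f_t(V)$.

Let $X=S^{1/2}G$, where $G$ is a $d\times h$ standard Gaussian matrix. For a fixed unit vector $y$, the norm $\|Xy\|$ is a $1$-Lipschitz function of a standard Gaussian vector, and its second moment is $R$. By Gaussian concentration, it lies in $[0.9\sqrt R,1.1\sqrt R]$ except with probability $2e^{-cR}$.

Take a union bound over a $0.1$-net of the unit sphere with at most $21^h$ points. If $C$ is large, then with probability above $1/2$,
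$$\|X\|\le\tfrac{11}{9}\sqrt R\qquad\text{and}\qquad\sigma_{\min}(X)\ge0.9\sqrt R-0.1\|X\|\ge\sqrt R/2 .$$

Next, $\|X^\top a_i\|^2$ is distributed as $\|a_i\|_S^2\,\chi_h^2$. So, with probability above $1/2$, it is at most $C'(h+\log n)\|a_i\|_S^2$ for all $i$, where $C'$ is absolute.

Fix $X$ with both properties. Its range $Z\subseteq V$ has dimension $h$, and
$$P_Z=X(X^\top X)^{-1}X^\top\preceq\tfrac4R\,XX^\top .$$
For $C\ge4C'$, this gives $\|P_Za_i\|\le\zeta\|a_i\|_S$ for all $i$. Take $V'=V\cap Z^\perp$. Then $Q_{V'}=Q_V+P_Z$, so $f_t(V')\le f_t(V)+\zeta f_t(S)$. ∎

The second lemma rounds a fractional solution, using a number of extra dimensions that depends only on $L$ and $\varepsilon$.

**Lemma A.2.** There is an integer $r_*=O(L^2/\varepsilon^3)$ with $r_*\ge\max(L,8)$ such that the following holds. For every $W$ with $\eta I\preceq W\preceq I$, there is a random subspace $V$ with $\dim V\le\operatorname{tr}(I-W)+r_*/2$ and
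$$\Pr\big[\|Q_Vb\|>(1+\varepsilon)\|b\|_W\big]\le\frac1{2n^2}\qquad\text{for every fixed }b\in\mathbb R^d.$$

*Proof.* Put $\gamma_l=(1+\varepsilon)^{-l}$. Let $E_l$ be the span of the eigenvectors of $W$ with eigenvalue in $(\gamma_{l+1},\gamma_l]$. The spaces $E_0,\dots,E_{M-1}$ decompose $\mathbb R^d$ for some $M=O(L/\varepsilon)$. Choose an integer $m=O(L/\varepsilon^2)$ with $2Me^{-c\varepsilon^2m}\le1/(2n^2)$, where $c$ is the constant of Fact 2.1.

Let $h_l=\lfloor\gamma_l\dim E_l\rfloor$. If $h_l\ge m$, let $H_l$ be a uniformly random $h_l$-dimensional subspace of $E_l$. Otherwise, let $H_l=\{0\}$. Put $V=(\bigoplus_lH_l)^\perp$.

In both cases $\dim H_l\ge\gamma_l\dim E_l-m$, so $\dim V\le d-\operatorname{tr}W+Mm$. By Fact 2.1 and a union bound, with probability at least $1-1/(2n^2)$,
$$\|Q_Vb\|^2=\sum_l\|P_{H_l}b\|^2\le(1+\varepsilon)\sum_l\gamma_l\|P_{E_l}b\|^2\le(1+\varepsilon)^2\|b\|_W^2 .$$
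It remains to take $r_*=\max(2Mm,\lceil L\rceil,8)$. ∎
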